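\documentclass[11pt,tbtags]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\renewcommand{\P}{\mathbb P}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[A short proof of unilateral concavity]{A short proof of unilateral concavity in multi-dimensional sequential testing and detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ekstr\"om and Wang proved that in Bayesian testing and detection problems for a multi-dimensional Brownian motion, the cost function is concave in each coordinate of the prior whenever the penalty functions are. We give a short proof: one coordinate of the prior is chosen by a coin toss, and Jensen's inequality shows that seeing the coin cannot increase the cost. The argument uses no stochastic calculus and no differentiation, and it requires only continuous penalties.
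\end{abstract}

\maketitle

\section{Introduction}

Shiryaev \cite{S} solved two Bayesian stopping problems for a Brownian motion whose drift is proportional to a hidden process $Y$ with values in $\{0,1\}$.

{\bf Sequential testing:} Here $Y$ is constant in time. The observer stops and guesses its value, and pays for the time spent and for a wrong guess.

{\bf Quickest detection:} Here $Y$, unless it starts at $1$, jumps from $0$ to $1$ at an exponential time. The observer raises an alarm, and pays for a false alarm and for any delay.

If $\Pi_t$ denotes the posterior probability that $Y_t=1$, then each problem amounts to minimising
\begin{equation}\label{form}
\E\left[g(\Pi_\tau)+\int_0^\tau h(\Pi_t)\,dt\right]
\end{equation}
over stopping times $\tau$, for suitable concave penalties $g$ and $h$; see \cite{PS}.

Problems with several observed processes appear in \cite{BP}, for two independent Poisson channels, and in \cite{EPZ}, for Brownian coordinates of which exactly one has a drift. Ekstr\"om and Wang \cite{EW} study $n$ independent Brownian channels, so that $\Pi$ takes values in $[0,1]^n$. The natural penalties then need not be concave, but they are \emph{unilaterally concave}, that is, concave in each variable when the others are held fixed. The main result of that paper, \cite[Theorem 3.4]{EW}, says that the minimal cost, as a function of the prior, inherits this property. It is proved there by making a Girsanov transformation, identifying the density by It\^o's formula, solving the stochastic differential equation for the posterior odds, and computing a pathwise second derivative with respect to the prior. The last step is carried out for smooth penalties and extended by approximation.

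The present note replaces these steps with a comparison of two observers. The prior of the first channel is chosen by a coin toss, and only one observer sees the coin. Their posteriors agree in all the other channels, by independence, so they differ only in a direction along which the penalties are concave. By Jensen's inequality the informed observer pays no more than the uninformed one, and this is the required concavity inequality.

The ingredients are classical. Randomising a prior is the splitting device of Aumann and Maschler \cite{AM}; see \cite{GG} for its use in stopping games. The principle that information reduces the expectation of a concave function of the posterior goes back to Blackwell \cite{B} and DeGroot \cite{DG}. For partially observed problems, concavity in the law of the \emph{whole} hidden state is well known. See \cite[Theorem III.1]{K} for concave costs in discrete time, and \cite[Proposition 2.3 and Remark 2.4]{HCFS} for linear costs in continuous time, where the result is interpreted in terms of a controller who is told which of two priors is the true one. Our contribution is the observation that, for independent channels, this comparison can be made one coordinate at a time, so that unilateral concavity of the penalties is enough.

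Section~\ref{setup} describes the model, and Section~\ref{main} contains the theorem and its proof. Section~\ref{examples}, which is not needed for the proof, gives two examples that separate the theorem from the classical concavity results.

\section{The multi-dimensional set-up}
\label{setup}

Fix constants $\lambda_i\geq 0$ and $\mu_i>0$, $i=1,\dots,n$. In the \emph{model with prior} $\pi\in[0,1]^n$, the process $Y^i$ is a Markov chain on $\{0,1\}$ with $\P(Y^i_0=1)=\pi_i$, which jumps from $0$ to $1$ at rate $\lambda_i$ and is absorbed at $1$. One observes $X=(X^1,\dots,X^n)$, where
\[
X^i_t=\mu_i\int_0^t Y^i_s\,ds+W^i_t .
\]
The $W^i$ are standard Brownian motions, and $Y^1,\dots,Y^n,W^1,\dots,W^n$ are independent. We call the pair $(X^i,Y^i)$ the $i$th channel.

Let $(\F^X_t)_{t\geq0}$ be the completed filtration generated by $X$. The posterior process is the vector
\[
\Pi_t:=\E[Y_t\mid\F^X_t],\qquad Y_t=(Y^1_t,\dots,Y^n_t).
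\]
As usual we take its version with continuous paths; see \cite[Sections 21--22]{PS}. The cost function is
\begin{equation}\label{V}
V(\pi):=\inf_\tau\E\left[g(\Pi_\tau)+\int_0^\tau h(\Pi_t)\,dt\right],
\end{equation}
where the expectation is computed in the model with prior $\pi$ and $\tau$ ranges over the almost surely finite $\F^X$-stopping times. Since $\Pi$ and $\tau$ are functionals of $X$, the value $V(\pi)$ does not depend on the probability space on which the model is realised.

\begin{assumption}\label{ass}
The penalties $g,h:[0,1]^n\to[0,\infty)$ are continuous and unilaterally concave.
\end{assumption}

\begin{remark}
In \cite[Assumption 2.1]{EW} it is also required that $g$ and $h$ be Lipschitz, and that $h$ be constant if some $\lambda_i$ is zero. We need neither condition. Admitting infinite stopping times would not change $V$: each $\Pi^i$ is a bounded submartingale and hence converges, so the cost of $\tau\wedge m$ tends to the cost of $\tau$ as $m\to\infty$.
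\end{remark}

\section{Unilateral concavity}
\label{main}

\begin{theorem}\label{thm}
Under Assumption~\ref{ass}, the function $\pi_i\mapsto V(\pi)$ is concave on $[0,1]$ for every $i$ and all fixed values of the other coordinates.
\end{theorem}

\begin{proof}
We may take $i=1$. Let $p,q\in[0,1]^n$ differ in the first coordinate only, let $\theta\in(0,1)$, and put $\pi=\theta p+(1-\theta)q$.

Let $Z$ equal $p$ with probability $\theta$ and $q$ with probability $1-\theta$, and conditionally on $Z$ let $(X,Y)$ follow the model with prior $Z$. The coin $Z$ affects only the law of $Y^1_0$, and $\P(Y^1_0=1)=\pi_1$. Unconditionally, therefore, $(X,Y)$ follows the model with prior $\pi$. Consider the two posteriors
\[
\Pi_t=\E[Y_t\mid\F^X_t]\qquad\text{and}\qquad
\hat\Pi_t=\E[Y_t\mid\F^X_t\vee\sigma(Z)].
\]
For $z\in\{p,q\}$, under $\P(\,\cdot\mid Z=z)$ the process $\hat\Pi$ is the posterior process of the model with prior $z$. In particular, it too may be taken continuous.

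Fix $t\geq0$. The tower property gives $\E[\hat\Pi_t\mid\F^X_t]=\Pi_t$. For $j\geq2$, the $j$th channel is independent of the collection formed by $Z$ and the other channels, so
\[
\hat\Pi^j_t=\E[Y^j_t\mid\F^{X^j}_t]=\Pi^j_t .
\]
Thus the conditional law of $\hat\Pi_t$ given $\F^X_t$ has mean $\Pi_t$ and is carried by the segment through $\Pi_t$ parallel to the first axis. Both penalties are concave on that segment, so Jensen's inequality yields
\begin{equation}\label{jensen}
\E[f(\hat\Pi_t)\mid\F^X_t]\leq f(\Pi_t),\qquad f\in\{g,h\}.
\end{equation}

Now let $\tau$ be a finite $\F^X$-stopping time. Multiplying \eqref{jensen} for $f=h$ by the indicator of $\{\tau\geq t\}\in\F^X_t$, taking expectations and integrating in $t$, we get
\begin{equation}\label{run}
\E\left[\int_0^\tau h(\hat\Pi_t)\,dt\right]\leq\E\left[\int_0^\tau h(\Pi_t)\,dt\right].
\end{equation}
Similarly, put $\tau_k=(\lfloor k\tau\rfloor+1)/k$, multiply \eqref{jensen} for $f=g$ by the indicator of $\{\tau_k=t\}\in\F^X_t$, take expectations and sum over $t=1/k,2/k,\dots$. This gives $\E[g(\hat\Pi_{\tau_k})]\leq\E[g(\Pi_{\tau_k})]$. Letting $k\to\infty$, we obtain by continuity and bounded convergence
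\begin{equation}\label{term}
\E[g(\hat\Pi_\tau)]\leq\E[g(\Pi_\tau)].
\end{equation}

Finally, $\tau$ is still a finite $\F^X$-stopping time under $\P(\,\cdot\mid Z=z)$, so it is admissible in the problem defining $V(z)$. Conditioning on $Z$, and then using \eqref{run} and \eqref{term}, we find that
\begin{align*}
\theta V(p)+(1-\theta)V(q)
&\leq\E\left[g(\hat\Pi_\tau)+\int_0^\tau h(\hat\Pi_t)\,dt\right]\\
&\leq\E\left[g(\Pi_\tau)+\int_0^\tau h(\Pi_t)\,dt\right].
\end{align*}
The infimum of the last expression over $\tau$ is $V(\pi)$.
\end{proof}

\begin{remark}
Concavity of $V$ in $\pi_i$ used concavity of $g$ and $h$ in the $i$th variable only. Moreover, the Brownian noise entered only through the regularity of the posterior paths, and right-continuity suffices because $\tau_k\geq\tau$. The same proof therefore covers independent Poisson channels, as in \cite{BP}.
\end{remark}

\section{Two examples}
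\label{examples}

In both examples $n=2$.

\subsection{A penalty outside the classical theory}

Let $\nu_\pi$ be the product law on $\{0,1\}^2$ with means $\pi_1,\pi_2$. The classical results mentioned in the introduction concern penalties of the form $g(\pi)=G(\nu_\pi)$, with $G$ concave on the simplex of all laws on $\{0,1\}^2$. The penalty
\[
g(\pi)=1-(\pi_1-\tfrac12)^+(\pi_2-\tfrac12)^+
\]
is Lipschitz and satisfies Assumption~\ref{ass}, but it is not of that form.

If it were, a supporting hyperplane of $G$ at the interior point $\nu_{(3/4,3/4)}$ would give a function $\ell\geq g$, affine in each variable, with $\ell=g$ at $(\frac34,\frac34)$. On $[\frac12,1]^2$ the difference $\ell-g$ is non-negative and affine in each variable, and it has an interior zero, so it vanishes there identically. Hence $\ell(\pi)=1-(\pi_1-\frac12)(\pi_2-\frac12)$ on all of $[0,1]^2$. But then $\ell(0,0)=\frac34<1=g(0,0)$, a contradiction.

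\subsection{Sequential testing with correlated noise}

Take $\lambda_1=\lambda_2=0$ and $\mu_1=\mu_2=1$, and change the model by giving $W^1$ and $W^2$ correlation $\rho\in(0,1)$. The law of $(X,Y)$ is still affine in each $\pi_i$, but the conclusion of Theorem~\ref{thm} can fail.

For the prior $(\frac12,\frac12)$, put $w_{jk}=\P(Y^1_0=j,\,Y^2_0=k\mid\F^X_1)$. With $\Sigma$ the covariance matrix of $(W^1_1,W^2_1)$, Bayes' formula shows that $w_{jk}$ is proportional to $\exp(y^\top\Sigma^{-1}X_1-\frac12y^\top\Sigma^{-1}y)$, where $y=(j,k)^\top$. Hence $w_{11}w_{00}=e^{\rho/(1-\rho^2)}w_{10}w_{01}$, and so
\[
w_{11}-\Pi^1_1\Pi^2_1=w_{11}w_{00}-w_{10}w_{01}>0 .
\]
Taking expectations, we see that $\delta:=\frac14-\E[\Pi^1_1\Pi^2_1]$ is positive.

Let $g(\pi)=\pi_1\pi_2$ and $h\equiv c\in(0,\delta)$. The choice $\tau=1$ gives $V(\frac12,\frac12)<\frac14$. On the other hand, $V(0,\frac12)=0$, and $V(1,\frac12)=\inf_\tau\E[\Pi^2_\tau+c\tau]=\frac12$ because $\Pi^2$ is a bounded martingale. Thus $V(\,\cdot\,,\frac12)$ is not concave. The step of the proof that breaks down is the identity $\hat\Pi^2_t=\Pi^2_t$, since the coin now carries information about the second channel.

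\end{document}
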